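# On robust ε-efficient solutions and ε-saddle points in polylogarithmic parallel time for positive programs with a fixed number of stages

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider multi-objective linear fractional programs with nonnegative uncertain data. The variables lie in $k$ levels, and each constraint bounds a demand at higher levels by a supply from lower levels. The uncertainty sets may be scenario polytopes, zonotopes or ellipsoids in the nonnegative orthant. Suppose that $k$ and the number of objectives are fixed, that every variable occurs in some demand, and that positive bounds on the numerators and denominators are given. We compute a $(1+\varepsilon)$-approximation of the robust Pareto front in parallel time $(\varepsilon^{-1}\log L)^{O(k)}$, where $L$ is the input length. Constraints containing a constant demand are met within a factor $1+\varepsilon$, and the others exactly. The main theorem extends width-independent approximation from packing and covering programs to positive programs with any fixed number of stages. It also gives ε-saddle points of $k$-round zero-sum games with perfect recall. Consequently, refereed games with any constant number of rounds decide exactly PSPACE. The exponent $O(k)$ in the main theorem cannot be replaced by $o(k)$ unless $\mathrm P\subseteq\mathrm{DSPACE}(n^\gamma)$ for every $\gamma>0$.

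**Keywords:** multi-objective fractional programming; robust optimization; robust weakly ε-efficient solution; ε-saddle point; width-independent algorithm; refereed game

**Mathematics Subject Classification:** 90C17, 90C29, 90C32, 68W10, 68Q15

## 1. Introduction

Ratios such as cost per unit of output are common criteria in planning, and their coefficients are seldom known exactly. Robust fractional programming judges a decision by its worst case; see Gorissen [11]. Manesh et al. [19] studied several ratios with separate uncertainty in the numerators, the denominators and the constraints. They gave optimality conditions and saddle point theorems for robust weakly ε-efficient solutions, motivated by the difficulty of finding exact solutions. This raises the question of when a tolerance ε makes such a problem substantially easier.

Linear programs can be solved exactly in polynomial time, but the tolerance can still decide whether a long sequence of dependent iterations is needed. Luby and Nisan [17] approximated packing and covering programs in a number of parallel iterations polynomial in $1/\varepsilon$ and the logarithm of the dimension. Their bound is *width-independent*: it does not depend on the magnitudes of the coefficients. In contrast, solving these programs exactly is P-complete [21]. Young [22] extended the algorithm to mixed packing and covering. This is the problem of minimizing one robust ratio of nonnegative linear forms with finitely many scenarios. Later work improved the bounds [18] and treated facility location [23], fair allocation [8] and semidefinite packing [1]; see [9] for a recent account. Robust problems can also be solved by online learning over the scenarios [2], with bounds that depend on the magnitudes of the data.

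Packing and covering constraints compare a nonnegative form with a constant. In a multi-stage model, the output of one stage limits the next, so the constraints compare two nonnegative forms. To our knowledge, no polylogarithmic bound was known for general programs of this kind with a fixed number of stages, even without uncertainty.

The same gap appears for saddle points. Feige and Kilian [10] proved that refereed games with private communication decide PSPACE in one round and EXP in polynomially many rounds. Gutoski and Wu [13] obtained PSPACE when the referee finishes with one player before turning to the other. As far as we know, the case of a constant number of interleaved rounds has remained open.

This paper gives a width-independent algorithm for every fixed number of stages, under scenario, zonotope and ellipsoidal uncertainty in the nonnegative orthant (Theorem 3.9). We apply it to robust Pareto fronts with a fixed number of objectives and to games with a constant number of rounds.

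The individual updates come from known methods. The inequality that we maintain is an approximate form of Kelly's proportional fairness [15]. The update in Lemma 3.5 is of the type used by Cover [6], by Csiszár and Tusnády [7], and in proportional response dynamics [3]. Lemmas 3.6–3.8 use follow-the-leader, a gradient rule and the Bayesian mixture rule [5]. The new observation is that each of these updates turns an approximately fair allocation rule into another such rule, with only an additive loss in the logarithm of the approximation factor. They can therefore be nested.

Section 2 fixes the notation. Section 3 proves the main theorem and applies it to uncertain fractional programs. Section 4 treats ε-saddle points and the dependence on the number of stages. Section 5 concludes.

## 2. Preliminaries

Inequalities between vectors are coordinatewise, $|\cdot|$ is the Euclidean norm, and $\Delta$ is the probability simplex of the appropriate dimension. The tolerance $\varepsilon\in(0,1)$ is the reciprocal of an integer. For compact sets $\mathcal U,\mathcal V\subseteq\mathbb R^n_+$, put
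$$F(x)=\max_{u\in\mathcal U}u\cdot x,\qquad G(x)=\min_{v\in\mathcal V}v\cdot x\qquad(x\in\mathbb R^n_+).$$
Both functions are nonnegative, nondecreasing and positively homogeneous. The first is convex and the second is concave. A variable *occurs* in a set if some vector of the set has a positive entry in its coordinate.

An *ellipsoid* is a set $\{c+D\xi:|\xi|\le1\}$ with rational $c$ and $D$; we allow $D=0$. It lies in $\mathbb R^n_+$ exactly when each row of $D$ satisfies $|D_j|\le c_j$. In that case
$$F(x)=c\cdot x+|D^Tx|,\qquad G(x)=c\cdot x-|D^Tx|,\qquad |D^Tx|\le c\cdot x. \tag{2.1}$$

A set is *admissible* if it is given as a finite Minkowski sum of convex hulls of finitely many ellipsoids in $\mathbb R^n_+$. This includes convex hulls of nonnegative scenarios. It also includes every box or zonotope $\{c+\sum_a\xi_ad_a:\|\xi\|_\infty\le1\}$ in $\mathbb R^n_+$. Indeed, such a set is the sum of the point $c-\sum_a(d_a^++d_a^-)\ge0$ and the segments $[2d_a^-,2d_a^+]$.

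The *size* $N\ge2$ of a program is the total number of its variables, constraints, ellipsoids and nonzero coefficients. Its bit length is $L\ge N$. A *step* consists of $O(N)$ arithmetic operations, comparisons, roundings and square roots, arranged in depth $O(\log N)$.

*Parallel time* means the depth of uniform Boolean circuits of size polynomial in $L$ and $1/\varepsilon$. Multiplicative constants and the degree of this polynomial may depend on parameters declared to be fixed. The constant in an exponent $O(k)$ is always absolute.

We write $\mathrm{AM}_r$ and $\mathrm{GM}_r$ for the arithmetic and geometric means over an index $r$. The following are the arithmetic–geometric mean inequality and Hölder's inequality.

**Lemma 2.1.** *For nonnegative numbers, $\mathrm{AM}_r\,a_r\ge\mathrm{GM}_r\,a_r$ and $\mathrm{GM}_r\sum_i a_{ir}\ge\sum_i\mathrm{GM}_r\,a_{ir}$.*

We also use these standard facts.

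**Lemma 2.2** ([4, 12]). *Iterated sums and products, comparisons, integer division and integer square roots can be computed in polylogarithmic parallel time. A function computable by uniform polynomial-size circuits of depth $D\ge\log L$ is computable in space $O(D)$. Evaluating a circuit of NOR gates is P-complete under logarithmic-space reductions.*

In particular, a nonnegative number $a+b\sqrt c$, with $a,b,c$ rational, can be approximated from either side to a prescribed relative accuracy in polylogarithmic parallel time. If its two terms have opposite signs, one uses $(a^2-b^2c)/(a-b\sqrt c)$.

## 3. ε-optimality theorems

Write $\hat x=(1,x)$. We consider the following linear case of the model in [19]:
$$
\text{(UMFP)}\qquad
\begin{aligned}
\min\ &\Big(\frac{u_1\cdot\hat x}{v_1\cdot\hat x},\dots,\frac{u_l\cdot\hat x}{v_l\cdot\hat x}\Big)\\
\text{s.t. }&u_j\cdot\hat x-v_j\cdot\hat x\le0,\quad j=l+1,\dots,l+m,\qquad x\in\mathbb R^n_+ .
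\end{aligned}
$$
The parameters range independently over admissible sets $\mathcal U_i,\mathcal V_i\subseteq\mathbb R^{n+1}_+$. The robust counterpart has objectives $\varphi_i(x)=F_i(\hat x)/G_i(\hat x)$, $i\le l$, and feasible set
$$\Omega=\{x\ge0:F_j(\hat x)\le G_j(\hat x)\text{ for all }j>l\}.$$
We call $F_j$ the demand and $G_j$ the supply. Constraint $j$ has a *constant demand* if the constant coordinate of $\hat x$ occurs in $\mathcal U_j$.

**Definition 3.1.** *UMFP has $k$ levels if its variables are assigned levels in $\{1,\dots,k\}$ so that, for each constraint $j$, every variable occurring in $\mathcal V_j$ has a lower level than every variable occurring in $\mathcal U_j$.*

This places no restriction on the objectives or on the constant terms. Mixed packing and covering constraints need only one level.

**Definition 3.2** ([19]). *Let $e\in\mathbb R^l_+$. A point $\bar x\in\Omega$ is a robust weakly $e$-efficient solution if no $x\in\Omega$ satisfies $\varphi_i(x)<\varphi_i(\bar x)-e_i$ for all $i\le l$.*

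We shall reduce UMFP to the *$k$-stage positive program*
$$
\text{(SP)}\qquad
\begin{aligned}
\max\ &x^k\\
\text{s.t. }&F_i(x^t)\le G_i(x^{t-1}),\quad i\in I_t,\quad t=1,\dots,k,\\
&x^0\le1,\qquad x^t\in\mathbb R_+^{n_t},\quad t=0,\dots,k.
\end{aligned}
$$
Here $n_0=n_k=1$, all uncertainty sets are admissible, and every variable of a stage $t\ge1$ occurs on the left side of some constraint in $I_t$. Without uncertainty, the constraints are $B_tx^t\le A_tx^{t-1}$ with nonnegative matrices $A_t,B_t$.

In the next definition and lemmas, $K$ is a compact convex subset of a nonnegative orthant. It is *down-closed*: $0\le x'\le x\in K$ implies $x'\in K$. The number $\delta\le1/2$ is the reciprocal of an integer, and $R\ge2$.

**Definition 3.3.** *A positive point $x^\circ\in K$ is an $R$-centre if $x\le Rx^\circ$ for all $x\in K$. A point $x\in K$ is $\eta$-fair for $b\in\Delta$ if it is positive on the support of $b$ and*
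$$\sum_{j:\,b_j>0}b_j\frac{x_j^*}{x_j}\le e^\eta\qquad\text{for all }x^*\in K. \tag{3.1}$$
*An $\eta$-oracle for $K$ returns a positive $\eta$-fair point for each rational $b\in\Delta$.*

The first lemma makes a fair point positive and controls its bit length.

**Lemma 3.4.** *Let $x$ be $\eta$-fair for $b$, and let $x^\circ$ be an $R$-centre. Round coordinate $j$ of $x'=(x+\delta x^\circ)/(1+\delta)$ down to a multiple of $\delta^2x_j^\circ/4$. The resulting point is positive and $(\eta+2\delta)$-fair for $b$.*

*Proof.* The point belongs to $K$. Since $x'\ge\delta x^\circ/2$, it is at least $(1-\delta/2)x'$, which is positive and at least $e^{-2\delta}x$. □

Next we pass an oracle through a nonnegative linear map.

**Lemma 3.5.** *Suppose that $K$ has an $R$-centre and an $\eta$-oracle. Let $A\ge0$ have no zero row, and let $w\in\Delta$. With $O(\delta^{-1}\log R)$ oracle calls, one can find a positive $\bar x\in K$ such that*
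$$\sum_i w_i\frac{(Ax^*)_i}{(A\bar x)_i}\le e^{\eta+\delta}\qquad\text{for all }x^*\in K.$$

*Proof.* Take an integer $T\ge\delta^{-1}\ln R$, and start from $x^{(0)}=x^\circ$. For $r=0,\dots,T-1$, put
$$q_j^{(r)}=\sum_i\frac{w_iA_{ij}}{(Ax^{(r)})_i},\qquad b_j^{(r)}=x_j^{(r)}q_j^{(r)}.$$
Then $b^{(r)}\in\Delta$. Let $x^{(r+1)}$ be the oracle's answer for $b^{(r)}$, so that
$$\sum_jx_j^*\,q_j^{(r)}\frac{x_j^{(r)}}{x_j^{(r+1)}}\le e^\eta\qquad\text{for all }x^*\in K. \tag{3.2}$$
Let $\bar x$ be the average of $x^{(0)},\dots,x^{(T-1)}$. By Lemma 2.1,
$$
\begin{aligned}
\mathrm{AM}_r\Big(q_j^{(r)}\frac{x_j^{(r)}}{x_j^{(r+1)}}\Big)
&\ge\Big(\frac{x_j^\circ}{x_j^{(T)}}\Big)^{1/T}\mathrm{GM}_r\,q_j^{(r)}\\
&\ge e^{-\delta}\sum_i\frac{w_iA_{ij}}{\mathrm{GM}_r(Ax^{(r)})_i}
\ge e^{-\delta}\sum_i\frac{w_iA_{ij}}{(A\bar x)_i}.
\end{aligned}
$$
Averaging (3.2) over $r$ proves the claim. □

The next two lemmas handle ellipsoidal uncertainty on the two sides of a constraint. Their iteration counts do not involve the dimensions or the shapes of the ellipsoids.

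**Lemma 3.6.** *Suppose that $K$ has an $R$-centre $x^\circ$ and an $\eta$-oracle. Let the functions $G_i$ have the form (2.1), with $G_i(x^\circ)>0$, and put*
$$K^G=\{z\ge0:\text{there is }x\in K\text{ with }z_i\le G_i(x)\text{ for all }i\}.$$
*For $w\in\Delta$, an $(\eta+7\delta)$-fair point of $K^G$ can be found with $O(\delta^{-3}\log^2(R/\delta))$ calls.*

*Proof.* First consider one function $G$. Define
$$s(x)=c\cdot x,\qquad Wx=\big(\sqrt{1-\delta^2}\,D^Tx,\ \delta s(x)\big),\qquad \hat G(x)=s(x)-|Wx|.$$
For $x\ge0$ and $s=s(x)$, we have
$$\max\{\delta s,|D^Tx|\}\le|Wx|\le\min\{s,\ |D^Tx|+\delta s\}.$$
Also $\hat G(x)(s+|Wx|)=(1-\delta^2)G(x)(s+|D^Tx|)$. Hence
$$(1-\delta)G(x)\le\hat G(x)\le G(x). \tag{3.3}$$

For $X\ge x^\circ$, put $\rho=|WX|>0$ and $a(X)=c-W^TWX/\rho$. The Cauchy–Schwarz inequality gives $a(X)\cdot x\ge\hat G(x)$. Thus $a(X)$ is nonnegative and nonzero. For $x\ge0$, writing $s=s(x)$ and $\ell=a(X)\cdot x$, we obtain
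$$|W(X+x)|^2\le\rho^2+2\rho(s-\ell)+s^2=(\rho+s)^2-2\rho\ell .$$
Therefore $|W(X+x)|\le\rho+s-\rho\ell/(\rho+s)$, that is,
$$\ell\le(1+s/\rho)\big(\hat G(X+x)-\hat G(X)\big).$$
Since $\rho\ge\delta s(X)$, Bernoulli's inequality yields
$$a(X)\cdot x\le\Big(\frac{s(X+x)}{s(X)}\Big)^{1/\delta}\big(\hat G(X+x)-\hat G(X)\big). \tag{3.4}$$

Choose $T=O(\delta^{-2}\log(R/\delta))$ with $\ln((T+1)R)\le\delta^2T$; in particular, $T\ge1/\delta$. Start from $X_0=x^\circ$. For $r=1,\dots,T$, form a rational matrix $A^{(r)}$ whose rows satisfy
$$a_i(X_{r-1})\le A_i^{(r)}\le e^\delta a_i(X_{r-1}).$$
Let $x^{(r)}$ be the point given by Lemma 3.5 for $A^{(r)}$ and $w$, and set $X_r=X_{r-1}+x^{(r)}$. By (3.3) and $1-\delta\ge e^{-2\delta}$,
$$\sum_iw_i\frac{G_i(x^*)}{A_i^{(r)}\cdot x^{(r)}}\le e^{\eta+3\delta}\qquad\text{for all }x^*\in K. \tag{3.5}$$

Put $\bar x=X_T/(T+1)\in K$. In (3.4), the first factors telescope. The second factors are nonnegative and sum to at most $\hat G_i(X_T)$. Lemma 2.1 gives
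$$\mathrm{GM}_r\big(A_i^{(r)}\cdot x^{(r)}\big)\le e^\delta\big((T+1)R\big)^{1/(\delta T)}\frac{\hat G_i(X_T)}T\le e^{3\delta}G_i(\bar x).$$
Average (3.5) and apply Lemma 2.1 to the reciprocals. This gives $\sum_iw_iG_i(x^*)/G_i(\bar x)\le e^{\eta+6\delta}$. Return rational numbers $z_i\in[e^{-\delta}G_i(\bar x),G_i(\bar x)]$. □

**Lemma 3.7.** *Suppose that $K$ has an $\eta$-oracle. For each coordinate $i$ of $K$, let $F_i$ be a function of its own block of variables $y_i$, of the form (2.1) with $c_i>0$. Put*
$$K^F=\{(y_i)_i\ge0:(F_i(y_i))_i\in K\}.$$
*For $b=(b_{ij})\in\Delta$, an $(\eta+5\delta)$-fair point of $K^F$ can be found with one call and $O(\delta^{-4})$ steps.*

*Proof.* Put $\beta_i=\sum_jb_{ij}$. Throughout the proof, terms of zero weight are omitted. For each block with $\beta_i>0$, we construct $\tilde y_i$ such that
$$F_i(\tilde y_i)\le1,\qquad\sum_jb_{ij}\frac{y_{ij}^*}{\tilde y_{ij}}\le e^{5\delta}\beta_iF_i(y_i^*)\quad\text{for all }y_i^*\ge0. \tag{3.6}$$
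For the other blocks, take $\tilde y_i=0$. If $z$ is the oracle's answer for $\beta$, then $(z_i\tilde y_i)_i$ is the required point, by (3.6) and (3.1).

Fix a block, drop its index, and normalize its weights to have sum one. If $D=0$, take $\tilde y_j=b_j/c_j$. In general, put $\Phi(p)=(|p|^2+\delta^{-6})^{1/2}$. Its gradient has norm at most $1$, and its Hessian has norm at most $\delta^3$.

Let $T=\delta^{-4}$ and $Y_0=0$. For $r=1,\dots,T$, define
$$u^{(r)}=c+(1-\delta)D\,\nabla\Phi(D^TY_{r-1})\in\mathcal U.$$
Choose rational $y_j^{(r)}$ between $e^{-\delta}b_j/u_j^{(r)}$ and $b_j/u_j^{(r)}$, and set $Y_r=Y_{r-1}+y^{(r)}$. Since $u^{(r)}\ge\delta c$, we have $|D^Ty^{(r)}|\le c\cdot y^{(r)}\le1/\delta$. Consequently, the function $\Psi(Y)=c\cdot Y+\Phi(D^TY)$ satisfies
$$\Psi(Y_r)-\Psi(Y_{r-1})\le\frac{u^{(r)}\cdot y^{(r)}}{1-\delta}+\frac\delta2\le\frac1{1-\delta}+\frac\delta2.$$
As $F\le\Psi$ and $\Psi(0)=\delta^{-3}$, the average $\bar y=Y_T/T$ has $F(\bar y)\le1+4\delta$.

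Convexity of the reciprocal gives $b_j/\bar y_j\le e^\delta\bar u_j$, where $\bar u=\mathrm{AM}_r\,u^{(r)}\in\mathcal U$. Thus $\tilde y=\bar y/(1+4\delta)$ satisfies (3.6). All blocks are processed simultaneously. □

**Lemma 3.8.** *Suppose that $K$ has an $\eta$-oracle and that its coordinates are partitioned into nonempty groups $S_i$ of size at most $N$. Put*
$$K^{\min}=\{y\ge0:\text{there is }x\in K\text{ with }y_i\le\min_{j\in S_i}x_j\text{ for all }i\}.$$
*For $w\in\Delta$, an $(\eta+\delta)$-fair point of $K^{\min}$ can be found with $O(\delta^{-1}\log N)$ calls.*

*Proof.* Take an integer $T\ge\delta^{-1}\ln N$. In round $r=1,\dots,T$, let $\pi_j^{(r)}$ be proportional to $\prod_{1\le s<r}1/x_j^{(s)}$, normalized to have sum one in each group. Let $x^{(r)}$ be the oracle's answer for the weights $w_i\pi_j^{(r)}$, $j\in S_i$.

Put $p_i^{(r)}=\sum_{j\in S_i}\pi_j^{(r)}/x_j^{(r)}$. By (3.1),
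$$\sum_iw_iy_i^*p_i^{(r)}\le e^\eta\qquad\text{for all }y^*\in K^{\min}. \tag{3.7}$$
Let $\bar x=\mathrm{AM}_r\,x^{(r)}$ and $y_i=\min_{j\in S_i}\bar x_j$. The normalizing factors telescope, so
$$\prod_{r=1}^Tp_i^{(r)}=\frac1{|S_i|}\sum_{j\in S_i}\prod_{r=1}^T\frac1{x_j^{(r)}}\ge\frac1N\Big(\frac1{y_i}\Big)^T.$$
Hence $\mathrm{AM}_r\,p_i^{(r)}\ge e^{-\delta}/y_i$. Averaging (3.7) finishes the proof. □

We can now prove the main theorem.

**Theorem 3.9.** *There is a deterministic algorithm which finds a feasible solution of SP with $x^k\ge\mathrm{OPT}/(1+\varepsilon)$ in*
$$(k\varepsilon^{-1}\log_2N)^{O(k)}$$
*steps, whatever the magnitudes of the coefficients. Without uncertainty, $(Ck^3\varepsilon^{-2}\log_2^2N)^k$ steps suffice, where $C$ is an absolute constant. For fixed $k$, the algorithm runs in parallel time $(\varepsilon^{-1}\log L)^{O(k)}$.*

*Proof.* *Reduction to ellipsoids.* An admissible constraint has the form
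$$\sum_a\max_bF_{ab}(y)\le\sum_{a'}\min_{b'}G_{a'b'}(x),$$
where all the functions have the form (2.1). With new nonnegative variables, it is equivalent to
$$s_{a'}\le G_{a'b'}(x)\ \ \forall a',b';\qquad\sum_as'_a\le\sum_{a'}s_{a'};\qquad F_{ab}(y)\le s'_a\ \ \forall a,b.$$
We may therefore assume that every set is an ellipsoid, with at most $3k$ stages. The size grows by a constant factor, and we still denote it by $N$.

Let $K_t$ be the set of vectors $x^t$ that extend to a solution of the first $t$ stages. Then $K_0=[0,1]$, and
$$K_t=\big((K_{t-1}^G)^F\big)^{\min}. \tag{3.8}$$
Here constraint $i$ receives its own copy $y_{ij}$ of every variable $j$ occurring in $F_i$, and the last operation takes the minimum over the copies of $j$. All these sets are compact, convex and down-closed.

We store each point together with values of the earlier variables that prove its membership. These values are averaged whenever points are averaged. They remain valid when the point is rounded down.

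*Centres.* The point $1$ is a $2$-centre of $K_0$. Suppose that $x^\circ$ is an $R$-centre of $K_{t-1}$. Then $G_i\le RG_i(x^\circ)$ on $K_{t-1}$. If $G_i(x^\circ)=0$, every variable occurring in $F_i$ must vanish. Delete these variables, and delete all constraints whose left side is then zero. If a stage becomes empty, the optimum is zero and we return the zero solution.

For the remaining constraints, choose rational $z_i^\circ\in[G_i(x^\circ)/2,G_i(x^\circ)]$. With $c_i$ denoting the centre of the ellipsoid $\mathcal U_i$, put
$$y_{ij}^\circ=\frac{z_i^\circ}{2Nc_{ij}}.$$
The point $z^\circ$ is a $2R$-centre of $K_{t-1}^G$. Since $c_i\cdot y_i\le F_i(y_i)\le2c_i\cdot y_i$, the point $y^\circ$ is a $4NR$-centre of $(K_{t-1}^G)^F$. Its groupwise minimum is a $4NR$-centre of $K_t$. Thus all the sets have centres with $\log R=O(k\log N)$.

*Oracles.* Put $\delta=\varepsilon/(120k)$. Returning $1$ is a $0$-oracle for $K_0$. At each stage, apply Lemmas 3.6, 3.7 and 3.8 in the order (3.8), each followed by Lemma 3.4. A stage increases $\eta$ by at most $9\delta+7\delta+3\delta=19\delta$.

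We obtain an $\eta$-oracle for the last set $[0,\mathrm{OPT}]$, with $\eta\le57k\delta\le\varepsilon/2$. Its answer for the weight $1$ is at least $e^{-\varepsilon/2}\mathrm{OPT}\ge\mathrm{OPT}/(1+\varepsilon)$.

*Number of steps.* Put $M=k\varepsilon^{-1}\log_2N\ge2$. A call at one stage uses $M^{O(1)}$ steps and $M^{O(1)}$ calls at the preceding stage. The total is $M^{O(k)}$.

Without uncertainty, no new stages are needed, Lemma 3.5 replaces Lemma 3.6, and Lemma 3.7 uses its explicit formula. The factor per stage is then $O(\delta^{-2}\log R\log N)=O(k^3\varepsilon^{-2}\log^2N)$.

*Bit lengths.* Fix $k$. Take every approximation of a square-root expression to be a binary floating-point number with $O(\log(1/\delta))$ significant digits. The centres have polynomial length. By Lemma 3.4, coordinate $j$ of an oracle answer is $\delta^2x_j^\circ/4$ times an integer at most $4R/\delta^2$. Its length is therefore independent of the query.

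In Lemmas 3.5, 3.6 and 3.8, each new query is computed from the incoming weights and these rounded answers by a bounded number of layers of sums, products, quotients and square-root approximations. In Lemma 3.7, $y_j^{(r)}$ lies between $e^{-\delta}b_j/(2c_j)$ and $b_j/(\delta c_j)$, so its length does not grow with $r$. The stored earlier variables are only averaged.

Lengths thus grow at most polynomially from one level of the recursion to the next, even if fractions are not reduced. There are $O(k)$ levels, so all lengths are polynomial in $L$ and $1/\varepsilon$. By Lemma 2.2, each step takes polylogarithmic parallel time. □

We return to UMFP. The following proof uses a geometric grid of targets, as in Papadimitriou and Yannakakis [20].

**Theorem 3.10.** *Fix $k$ and $l$. Let UMFP be given with $k$ levels, and suppose that every variable occurs in the demand of some constraint. Suppose also that the input contains an integer $\Lambda\ge1$, in unary, such that*
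$$2^{-\Lambda}\le F_i(\hat x),\,G_i(\hat x)\le2^\Lambda\qquad(x\in\Omega,\ i\le l).$$
*In parallel time $(\varepsilon^{-1}\log L)^{O(k)}$, one can compute a finite set $E\subseteq\mathbb Q^n_+$, on which all objective denominators are positive, with the following properties.*

*(i) Every $x\in E$ satisfies $F_j(\hat x)\le(1+\varepsilon)G_j(\hat x)$ for all $j>l$. It satisfies exactly every constraint without a constant demand.*

*(ii) For every $x^*\in\Omega$, there is $x\in E$ with $\varphi(x)\le(1+\varepsilon)\varphi(x^*)$.*

*Proof.* Put $\theta=1+\varepsilon/8$, and let $\Gamma$ consist of the integer powers of $\theta$ in $[2^{-\Lambda-1},2^{\Lambda+1}]$. There are polynomially many pairs $(\sigma,\tau)\in\Gamma^l\times\Gamma^l$. For each pair, consider maximizing $\lambda$ over nonnegative $(x_0,x,\lambda)$, subject to $\lambda\le x_0\le1$ and
$$
\begin{aligned}
&F_j(\lambda,x)\le G_j(x_0,x)&&(j>l),\\
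&F_i(\lambda,x)\le\sigma_ix_0,\qquad\tau_i\lambda\le G_i(x_0,x)&&(i\le l).
\end{aligned}\tag{3.9}
$$
Give $x_0$ level $0$ and $\lambda$ level $k+1$. In every constraint, the variables on the right then have lower levels than those on the left.

To write this problem as SP, assign each constraint other than $x_0\le1$ to the stage one above the highest level on its right side. Use stage $1$ if that side is zero. Give each variable a copy in every stage from its first occurrence on a left side through stage $k+1$; the copies of $x_0$ start at stage $0$. Require each later copy to be at most the preceding one. A constraint at stage $t$ uses the stage-$t$ copies on its left and the stage-$(t-1)$ copies on its right. Add a final stage with one variable, bounded by the last copy of $\lambda$.

A solution of (3.9) gives a solution of SP with all copies equal. Conversely, give each variable the value of its copy at its own level. Its copies on the left sides of the original constraints are no smaller, and those on the right sides are no larger. Hence (3.9) holds by monotonicity.

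Apply Theorem 3.9, with tolerance $\varepsilon/8$, to all these programs in parallel. Put $x$ in $E$ whenever the solution has $\lambda\ge1/\theta$. For such a solution, $(1,x)\le\theta(\lambda,x)$ and $(x_0,x)\le(1,x)$. This gives the inequality in (i). If constraint $j$ has no constant demand, then $F_j(1,x)=F_j(\lambda,x)$, so it holds exactly. We also obtain
$$F_i(\hat x)\le\theta\sigma_i,\qquad G_i(\hat x)\ge\tau_i/\theta>0\qquad(i\le l).$$

For $x^*\in\Omega$, choose
$$\sigma_i\in[F_i(\hat x^*),\theta F_i(\hat x^*)],\qquad\tau_i\in[G_i(\hat x^*)/\theta,G_i(\hat x^*)].$$
Then $(1,x^*,1)$ is feasible for (3.9), so this pair contributes a point $x$ to $E$. That point satisfies $\varphi(x)\le\theta^4\varphi(x^*)\le(1+\varepsilon)\varphi(x^*)$. □

**Corollary 3.11.** *Under the assumptions of Theorem 3.10, suppose that no constraint has a constant demand. If $\bar x\in E$ is not improved strictly in every objective by another point of $E$, then it is a robust weakly $\varepsilon\varphi(\bar x)$-efficient solution of UMFP.*

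*Proof.* By (i), $E\subseteq\Omega$. If some $x^*\in\Omega$ had $\varphi_i(x^*)<(1-\varepsilon)\varphi_i(\bar x)$ for all $i$, then (ii) would give a point of $E$ strictly better than $\bar x$ in every objective. □

The tolerance for constant demands cannot be removed unless $\mathrm P=\mathrm{NC}$. Without it, testing whether $E$ is empty would decide exact feasibility of mixed packing and covering systems, which is P-hard by [21].

## 4. Robust ε-saddle point theorems

We now allow both the decision and the adverse scenario to be chosen over $k$ rounds, with partial information. In each round, a randomized referee sends each of two players a private question from a finite set $\mathcal Q$. Each player returns a private answer from a finite set $\mathcal A$. The questions may depend on all earlier answers and on the referee's private coins. The players remember their own questions and answers. At the end, the first player receives a payoff in $[0,1]$, and the second receives one minus that payoff.

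We use the sequence form [16]. A strategy is described by numbers $x(h)\ge0$, indexed by histories $h\in(\mathcal Q\times\mathcal A)^t$, $0\le t\le k$, such that
$$x(\emptyset)=1,\qquad\sum_{a\in\mathcal A}x(h,q,a)=x(h).$$
If $y$ describes the second player's strategy, the first player's expected payoff is
$$J(x,y)=\sum_{h,h'}x(h)\,\Pi(h,h')\,y(h'),$$
where the sum is over complete histories. The entry $\Pi(h,h')\ge0$ is obtained by feeding the listed answers to the referee. It is the expectation of the payoff times the indicator that the listed questions are asked. The second player has a corresponding matrix $\Pi'\ge0$. The input consists of these two rational matrices.

**Definition 4.1.** *A pair of strategies $(\bar x,\bar y)$ is an $\varepsilon$-saddle point if*
$$J(x,\bar y)-\varepsilon\le J(\bar x,\bar y)\le J(\bar x,y)+\varepsilon\qquad\text{for all strategies }x,y.$$

**Theorem 4.2.** *Fix $k$. An $\varepsilon$-saddle point of a $k$-round game, and its value within a factor $1+\varepsilon$, can be computed in parallel time $(\varepsilon^{-1}\log L)^{O(k)}$.*

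*Proof.* Maximize $\lambda$ over nonnegative variables subject to $x(\emptyset)\le1$ and the following constraints, for all histories, questions and answers indicated:
$$
\begin{aligned}
\sum_ax(h,q,a)&\le x(h)&&(|h|<k),\\
s(h',q)&\le\sum_{|h|=k}x(h)\,\Pi\big(h,(h',q,a)\big)&&(|h'|=k-1),\\
s(h',q)&\le\sum_{q'}s\big((h',q,a),q'\big)&&(|h'|<k-1),\\
\lambda&\le\sum_qs(\emptyset,q).
\end{aligned}
$$
Here $|h|$ is the number of rounds in $h$. This is SP with $2k+1$ stages and no uncertainty. For fixed $x$, backward induction shows that the largest feasible $\lambda$ is $\min_yJ(x,y)$.

Given a feasible $x$, choose answer $a$ after $(h,q)$ with probability proportional to $x(h,q,a)$, and arbitrarily if all these numbers vanish. Induction on $|h|$ shows that the resulting strategy satisfies $\bar x\ge x$. Since $\Pi\ge0$, the optimum of the program is the value $\nu$ of the game.

Theorem 3.9, with tolerance $\varepsilon/2$, gives the required estimate of $\nu$ and a strategy $\bar x$ that guarantees at least $\nu-\varepsilon/2$. Applying it to $\Pi'$ gives a strategy $\bar y$ that holds the payoff to at most $\nu+\varepsilon/2$. These two inequalities imply Definition 4.1. □

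A language has a *$k$-round refereed game* if a probabilistic polynomial-time referee defines such a game, with payoffs $0$ and $1$, whose value is at least $2/3$ on members and at most $1/3$ on nonmembers. Dummy messages allow any interleaving of a constant number of exchanges.

**Corollary 4.3.** *For every fixed $k\ge1$, the languages with $k$-round refereed games are exactly those in PSPACE.*

*Proof.* Feige and Kilian [10] proved that one round suffices for every language in PSPACE.

Conversely, on an input of length $n$, the game has a description of length $L=2^{n^{O(1)}}$. Each bit of it can be computed in polynomial space by enumerating the referee's coins. By Theorem 4.2 and Lemma 2.2, the value can be approximated from below within a factor $3/2$ in space $(\log L)^{O(k)}$. Recompute the bits of the description whenever they are needed. The total space is polynomial in $n$, and the estimate distinguishes the two cases. □

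The next theorem shows that the linear dependence of the exponent on $k$ is conditionally optimal. Its proof adapts the curve protocol of Feige and Kilian [10], with a multiway search in place of binary search.

**Theorem 4.4.** *Suppose that, for every $k$, the optimum of $k$-stage SP without uncertainty can be approximated from below within a factor $3/2$ in space $O((\log L)^{c(k)})$, where $c(k)\ge1$. If $c(k)=o(k)$, then $\mathrm P\subseteq\mathrm{DSPACE}(n^\gamma)$ for every $\gamma>0$. The same conclusion holds with parallel time in place of space.*

*Proof.* Consider a NOR circuit with gates $1,\dots,S$ and gate values $s_1,\dots,s_S$. Gate $t$ has inputs $a_t,b_t<t$, index $0$ denotes the constant zero, and $s_S$ is the output. Identify the indices with distinct points of $\{0,1\}^d$, where $d=O(\log S)$. Work over a prime field $\mathbb F$ of size $p=O(dS)$, with $p\ge10dS+3$.

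Let $\chi_t$ be the multilinear indicator of the point $t$, and put $Z_t=\sum_{1\le j\le t}s_j\chi_j$. Then $Z_0=0$, $Z_S(S)=s_S$, and
$$Z_t(\omega)=Z_{t-1}(\omega)+\big(1-Z_{t-1}(a_t)\big)\big(1-Z_{t-1}(b_t)\big)\chi_t(\omega). \tag{4.1}$$

*The game.* Player $e\in\{0,1\}$ asserts that the output is $e$. For $1\le t<S$ and both values of $e$, the referee chooses independent uniform elements $\omega_t^e\in\mathbb F^d$ and $\tau_t^e\in\mathbb F\setminus\{0,1,2\}$. Put $\omega_S^e=S$. Let $\gamma_t^e$ be the curve of degree at most three with
$$\gamma_t^e(0)=\omega_{t+1}^e,\quad\gamma_t^e(1)=a_{t+1},\quad\gamma_t^e(2)=b_{t+1},\quad\gamma_t^e(\tau_t^e)=\omega_t^{1-e}.$$

To query index $t$, the referee sends $(t,\omega_t^e,\gamma_t^e)$ to player $e$. The player returns a claimed value of $Z_t(\omega_t^e)$ and a polynomial of degree at most $3d$, claimed to be $Z_t\circ\gamma_t^e$. Evaluating the polynomial at $\tau_t^e$ gives that player's claim at the other point $\omega_t^{1-e}$.

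Call $t$ *agreed* if the players' claims coincide at both points, and *disputed* otherwise. Index $0$ is agreed, with both polynomials zero. Index $S$ is disputed, because the players assert different outputs.

Put $H=\lceil S^{1/k}\rceil$. The referee maintains an interval with an agreed left endpoint and a disputed right endpoint. In each round, the referee divides it into at most $H$ nearly equal parts, queries the interior division points, and keeps a part of the same kind. After $k$ rounds, the interval is $[t,t+1]$.

The referee then chooses $e$ such that the claims at $\omega_{t+1}^e$ differ, and evaluates (4.1) using player $e$'s polynomial for index $t$ at $0,1,2$. Player $1$ wins exactly when that player's claim equals the result.

*Its value.* Let player $s_S$ answer truthfully, and let $e$ be the other player. Condition on all $\omega_t^e$ and $\tau_t^e$. The curves $\gamma_t^e$ are then independent and uniform subject to their prescribed values at $0,1,2$, because the points $\omega_t^{1-e}$ are independent and uniform. Hence the entire list of possible questions to player $e$ is independent of $(\tau_t^e)_t$.

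Consider an ideal run in which a queried index is agreed exactly when player $e$'s value and entire polynomial are correct. The answers of player $e$ in this run are independent of $(\tau_t^e)_t$. The real search coincides with the ideal search unless some incorrect polynomial of the ideal run takes the correct value at its parameter $\tau_t^e$. This has probability at most $3dS/(p-3)<1/3$.

When the searches coincide, both polynomials at the final agreed index are correct, so the truthful player wins. The value for player $1$ is therefore at least $2/3$ if $s_S=1$, and at most $1/3$ otherwise.

*Space.* For fixed $k$, a history has $O(H\log^2S)$ bits. An entry of $\Pi$ depends only on the random choices at the $O(H)$ indices listed in its histories and at their successors. These choices can be enumerated in space $O(H\log^2S)$.

The $(2k+1)$-stage program in Theorem 4.2 can thus be generated in that space, and $\log L=O(H\log^2S)$. The assumed algorithm evaluates the circuit in space
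$$O\big((S^{1/k}\log^2S)^{c(2k+1)}\big).$$
Since $c(2k+1)/k\to0$, the exponent of $S$ can be made arbitrarily small. Lemma 2.2 gives both conclusions. □

We close with an example of the model in Section 3.

**Example 4.5.** Let $y_a$ be the capacity of plant $a$, let $z_{ab}$ be its production for market $b$, and let $s_b$ be the sales in that market. Consider nonnegative variables satisfying
$$\sum_au_ay_a\le1,\qquad\sum_bu_{ab}z_{ab}\le v_ay_a,\qquad s_b\le\sum_av_{ab}z_{ab},\qquad s_b\le d_b.$$
Let each uncertain coefficient vector range over its own ellipsoid in the positive orthant. Take cost per revenue and emissions per revenue as the objectives. Assume that their numerators and denominators have admissible uncertainty sets and fixed positive constant terms.

The second and third families are neither packing nor covering constraints. Assigning levels $1,2,3$ to $y,z,s$ satisfies Definition 3.1. Every variable occurs in a demand, and there is no constant demand. The constraints and the constant terms give a bound $\Lambda$ polynomial in the input length. For fixed $\varepsilon$, Theorem 3.10 therefore produces, in polylogarithmic parallel time, a set of exactly robust feasible plans that approximates the whole Pareto front within a factor $1+\varepsilon$.

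## 5. Conclusions

Positive programs with a fixed number of stages and admissible uncertainty can be approximated in a number of parallel steps polynomial in $1/\varepsilon$ and the logarithm of their size. The proof passes an approximate fairness inequality from one stage to the next. It gives robust approximate Pareto fronts under the assumptions of Theorem 3.10, and it shows that constant-round refereed games decide exactly PSPACE. The exponent must grow linearly with the number of stages, in the sense of Theorem 4.4, unless every problem in P can be solved in space $n^\gamma$ for every $\gamma>0$.

We have not optimized the constant in the exponent, and we make no claim about practical running times. The results do not cover arbitrary convex uncertainty sets. In particular, they do not address the semidefinite covering problem discussed in [14].
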